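# Optimal AdaBoost over a Large Random Class Converges to a Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the limit of Optimal AdaBoost, run without shrinkage, when its hypotheses are exponentially many noisy random features of a kernel. The kernel and the labels are arbitrary. As the sample grows, and throughout a polynomially long range of iterations after the training error vanishes, the normalized classifier converges to the squared-hinge support vector machine of that kernel. We also find the limiting margin distribution, and we show that the averaged weights converge to the machine's dual solution. The margins hypothesis fails for a naive Bayes distribution in this family. There AdaBoost's margin distribution stays fixed while its test error falls from $1/2$ to $0$. Every maximum margin classifier over the same hypotheses has larger margins and does no better than chance.

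## 1 Introduction

The *margins hypothesis* credits the accuracy of AdaBoost [1] to the distribution of its margins on the training set [2]. To test it, one must know where that distribution settles and whether it controls the test error. Experiments have found that maximizing the minimum margin can increase the test error [3][4]. The standard reply is that the competing algorithms used more complex hypotheses, or had a poorer margin distribution overall [5][6].

Little is known about the limit itself. It can be computed when the weights cycle [7], but they need not cycle [8]. The convergence theorems of [9] are conditional and do not identify it. Snedeker [10] relates the margins to the information content of the weights and argues that they converge. That argument shows $a_{t+l}-a_t\to0$ for each fixed $l$, which does not force a bounded sequence to converge, so we use only its starting identity. Boosting with vanishing steps is better understood. It approaches the maximum $\ell_1$ margin [11][12], whose test error is known in Gaussian models [13]. This theory does not cover AdaBoost's own step size.

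We determine the limit for a large random class of hypotheses. Let $\beta\cdot\phi$ be the support vector machine (SVM) on latent vectors $\phi$ that the algorithm never sees. Theorem 14 gives an explicit $\theta>0$ such that

- the normalized classifier is close to $\theta\,\beta\cdot\phi$;
- the normalized margins are close to $\theta\max\{1,y_i\beta\cdot\phi_i\}$;
- the averaged weights are close to a multiple of $(1-y_i\beta\cdot\phi_i)_+$.

A resemblance between AdaBoost's hard examples and SVM support vectors was observed experimentally in [14]. Theorem 16 then separates AdaBoost from margin maximization in a setting where neither part of the standard reply applies.

The main step is to prove that the algorithm never selects a hypothesis twice. This makes rigorous, in our model, the proposal that AdaBoost averages like a random forest [15][16]. That sparse predictors lose this benefit is an idea of [17][18].

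## 2 Preliminaries

Take a training set $(x_i,y_i)_{i\le n}$ with $x_i\in\{\pm1\}^N$ and $y_i\in\{\pm1\}$. The hypotheses $h_1,\dots,h_N$ are the coordinate functions. The **mistake dichotomy** of $h_j$ is $\eta^{(j)}=(y_ih_j(x_i))_{i\le n}$.

> **Algorithm 1 (Optimal AdaBoost).** Start from the **weights** $w_{0,i}=1/n$ and $F_0=0$. For $t=0,1,\dots$:
>
> 1. Let $j_t$ be the least $j$ maximizing $w_t\cdot\eta^{(j)}$. Put $\eta_t=\eta^{(j_t)}$. The **edge** is $r_t=w_t\cdot\eta_t$. Stop if $|r_t|=1$.
> 2. Put $\alpha_t=\frac12\log\frac{1+r_t}{1-r_t}$ and $F_{t+1}=F_t+\alpha_th_{j_t}$.
> 3. Put $w_{t+1,i}=w_{t,i}e^{-\alpha_t\eta_{t,i}}/\sqrt{1-r_t^2}=w_{t,i}/(1+r_t\eta_{t,i})$.

The **margins** are $\mathrm{mar}_{t,i}=y_iF_t(x_i)$. With $A_t=\sum_{k<t}\alpha_k$, the **normalized classifier** is $f_t=F_t/A_t$ and the **normalized margins** are $\overline{\mathrm{mar}}_{t,i}=\mathrm{mar}_{t,i}/A_t$.

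Each example has a **latent vector** $\phi_i\in\mathbb R^d$ with $|\phi_i|\le1$. The dimension, latent vectors and labels are arbitrary. Thus the kernel matrix $(\phi_i\cdot\phi_k)$ is any positive semidefinite matrix with diagonal at most $1$. Draw $g_1,\dots,g_N$ independently from $\mathcal N(0,I_d)$. Given these, the features are independent signs with

$$\mathbb E\,h_j(x_i)=\tanh(\gamma\,g_j\cdot\phi_i),\qquad\gamma=\sqrt{C/n}.$$

A **test example** has $(\phi,y)$ drawn from a given distribution $\mathcal D$ with $|\phi|\le1$. Its features are generated from $\phi$ with the same $g_j$. We write $\mathbb E_{\rm test}$ for the expectation over this example alone.

Fix $\kappa\in[9/10,1)$, $C_0\ge1$ and an integer $\nu\ge2$. Throughout, $0<C\le C_0$ and

$$N=\lceil e^{n^\kappa}\rceil,\qquad\rho=\sqrt{\frac{2\log N}{n}},\qquad\ell=\log^2n,\qquad T=\begin{cases}n^\nu&\text{if }C\le1/4,\\ \lfloor\rho^{-5/2}\rfloor&\text{otherwise.}\end{cases}$$

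The edges will be of order $\rho$, so fitting the training set takes $O(\rho^{-2}\log n)$ iterations. Note that $n\rho^{20}\ge1$, that $\gamma=O(\rho^{10})$, and that $\rho^\varepsilon\log n\to0$ for each $\varepsilon>0$. Limits are taken as $n\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms, and all positive constants $c$, depend only on $\kappa,C_0,\nu$.

The **support vector machine** is the vector $\beta$ attaining

$$R^*=\min_\beta\Big\{\frac1n\sum_{i=1}^n(1-y_i\beta\cdot\phi_i)_+^2+\frac{|\beta|^2}{C}\Big\}.$$

Products and functions of vectors in $\mathbb R^n$ are taken coordinatewise. Write $\langle u\rangle=\frac1n\sum_iu_i$ and $\|u\|=\langle u^2\rangle^{1/2}$. Put $\xi_i=y_i\phi_i$ and

$$b(u)=\frac1n\sum_iu_i\xi_i,\qquad(Ku)_i=u_i+C\,b(u)\cdot\xi_i,\qquad q(u)=\langle u\,Ku\rangle=\|u\|^2+C|b(u)|^2.$$

Then $\|u\|^2\le q(u)\le(1+C)\|u\|^2$. We rescale the weights to $v_t=nw_t$ and write $q_t=q(v_t)$ and $b_t=b(v_t)$. Thus $q_t\ge1$ and $|b_t|\le1$. For functions of $v>0$ we write $\partial=v\,\frac{d}{dv}$.

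We use three standard facts.

**(F1)** Suppose a law has density $e^{-U}$ with $\nabla^2U\succeq\lambda I$. Then every $a$-Lipschitz $\psi$ satisfies $\mathbb Ee^{\psi-\mathbb E\psi}\le e^{a^2/(2\lambda)}$ and $\operatorname{Var}\psi\le a^2/\lambda$ [19].

**(F2)** (Berry–Esseen.) Let a sum of independent $X_i$ have variance $\sigma^2$. Its distribution function is within $\sigma^{-3}\sum_i\mathbb E|X_i-\mathbb EX_i|^3$ of the normal one with the same mean and variance.

**(F3)** Let $H$ be differential entropy and $\mathcal I$ Fisher information. Let $X$ have finite entropy and variance, and let $Y$ be an independent Gaussian of variance $\sigma^2$. Then $H(X+Y)-H(X)\ge\frac{\sigma^2}2\mathcal I(X+Y)$. This is de Bruijn's identity together with the decrease of $\mathcal I$ under convolution [20].

## 3 Formal Results

We start from the information content identity of [10]. Iterating the weight update gives

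$$-\log v_{t,i}=\mathrm{mar}_{t,i}-S_t,\qquad S_t=-\tfrac12\sum_{k<t}\log(1-r_k^2).\tag{1}$$

We will compare $v_t$ with the dual solution of the SVM.

**Proposition 1.** *Let $u_i=(1-\beta\cdot\xi_i)_+$, $v^*=u/\langle u\rangle$ and $q^*=q(v^*)$. Then*

$$q^*=1/R^*,\qquad Cb(v^*)=q^*\beta,\qquad(Kv^*)_i=q^*\max\{1,\beta\cdot\xi_i\}.$$

*Every $v\ge0$ with $\langle v\rangle=1$ has $\langle v\,Kv^*\rangle\ge q^*$ and $q(v)\ge q^*$. In particular $1\le q^*\le1+C$.*

*Proof.* The first-order condition for $\beta$ is $\beta=Cb(u)$. Hence $u\ne0$ and $(Ku)_i=\max\{1,\beta\cdot\xi_i\}$. It follows that $R^*=q(u)=\langle u\,Ku\rangle=\langle u\rangle$, which gives the three identities. The first inequality follows from $Kv^*\ge q^*$. The second follows from the first by Cauchy–Schwarz for the form $q$. ∎

**Definition 2.** A positive vector $v$ with $\langle v\rangle=1$ is **regular** if $\langle v^6\rangle\le M$ and $\max_iv_i\le\rho^{-1}\log^3n$. The constant $M\ge1$ depends only on $C_0$ and is chosen in Proposition 8.

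The pairs $(g_j,\eta^{(j)})$ are independent with a common law $\mu$. We describe the best of them by exponential tilting, in the spirit of [21].

**Proposition 3.** *For each regular $v$ there is $\tau=\rho/\sqrt{q(v)}+O(\rho^3)$ with the following properties. Let $\mu_v$ have density proportional to $e^{\tau v\cdot\eta}$ relative to $\mu$. Let $\bar g$ and $m$ be the means of $g$ and $\eta$ under $\mu_v$, and let $\Gamma(v)=\{\eta:v\cdot\eta\ge v\cdot m\}$.*

*(a) $\|m-\tau Kv\|=O(\rho^3)$, $\ |\gamma\bar g-C\tau b(v)|=O(C\rho^3)$, and $m_i\ge\tanh(\tau v_i)-(C+1)\tau$.*

*(b) Under $\mu_v$, the law of $g$ satisfies (F1) with $\lambda=1/2$. Also $\mathbb Ee^{u\cdot(\eta-m)}\le e^{(1+2C)|u|^2/2}$ for all $u$, and $\mu_v(\eta_i=-1)\le2e^{-2\tau v_i}$.*

*(c) $d\mu/d\mu_v\le e^\ell/N$ on $\Gamma(v)$, and $\mu(\Gamma(v))\ge e^\ell/(nN)$.*

*Proof.* First let $\tau\in[0,2\rho]$ be arbitrary. Put $a=\tau v$ and $\zeta_i=\gamma g\cdot\xi_i$. Under the tilted law, the $\eta_i$ are independent given $g$, with means $\tanh(a_i+\zeta_i)$. The density of $g$ is proportional to $e^{-|g|^2/2+G(g)}$, where

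$$G(g)=\sum_i\big(\log\cosh(a_i+\zeta_i)-\log\cosh\zeta_i\big).$$

Since $\operatorname{sech}^2$ is $1$-Lipschitz, the Hessian of $G$ has norm at most $\gamma^2\sum_ia_i=C\tau\le1/2$. So (F1) applies. The function $g\mapsto\mathbb E[u\cdot\eta\mid g]$ has Lipschitz constant at most $\gamma\sum_i|u_i|\le\sqrt C|u|$. With Hoeffding's lemma this gives the exponential moment in (b).

Integration by parts gives $\bar g=\mathbb E\nabla G$, that is,

$$\gamma\bar g=\frac Cn\sum_i\mathbb E\big[\tanh(a_i+\zeta_i)-\tanh\zeta_i\big]\xi_i.$$

Hence $|\gamma\bar g|\le C\tau$. By (F1),

$$\mathbb E|\zeta_i|\le C\tau+2\gamma,\qquad\mathbb E|\zeta_i|^3=O(\rho^3),\qquad\mathbb Ee^{-2\zeta_i}\le2.$$

The last bound completes (b), because $\mu_v(\eta_i=-1)\le\mathbb Ee^{-2(a_i+\zeta_i)}$. Now expand $\tanh z=z+O(|z|^3)$ in the formula for $\gamma\bar g$ and in $m_i=\mathbb E\tanh(a_i+\zeta_i)$. Since $\|a^3\|=O(\rho^3)$, this gives the first two claims of (a). The third holds as soon as $\tau\ge2\gamma$.

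Let $\Psi(\tau)=\log\mathbb E_\mu e^{\tau v\cdot\eta}$. Then $\Psi'(\tau)=v\cdot m=n(\tau q(v)+O(\rho^3))$. So the relative entropy of the tilted law is

$$D(\tau)=\tau\Psi'(\tau)-\Psi(\tau)=n\big(\tau^2q(v)/2+O(\rho^4)\big).$$

This function is continuous and increasing. Choose $\tau$ with $D(\tau)=\log N-\ell$. Since $\log N=n\rho^2/2$, this $\tau$ has the stated size. With $X=a\cdot(\eta-m)$ we have $d\mu/d\mu_v=e^{\ell-X}/N$, which proves the first part of (c).

By (F1), with $\mu_v$-probability at least $1/2$ we have $\max_i|\zeta_i|\le1$ and $|\mathbb E[X\mid g]|=O(\sqrt n\rho)$. Fix such a $g$. Regularity gives $\langle v^2\mathbf 1_{a\le1}\rangle\ge1-\tau^4M$, so the conditional variance $\sigma^2$ of $X$ is of order $n\rho^2$. The corresponding normal law gives $[0,1]$ mass at least $c/\sigma$. The error in (F2) is $O(n\rho^3/\sigma^3)=O(\rho/\sigma)$. Thus $\mu_v(0\le X\le1)\ge c'/(\sqrt n\rho)\ge e/n$, which completes (c). ∎

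We write $\tau_t,m_t,\bar g_t$ for these objects at $v=v_t$.

**Definition 4.** Iteration $t<T$ is **good** if all earlier iterations are good, $v_t$ is regular, $j_t$ has not been selected before, and $\eta_t\in\Gamma(v_t)$.

**Lemma 5.** *Let $U_t$ be a set of at most $\exp(\rho^{-7})$ vectors determined by $\eta_0,\dots,\eta_{t-1}$. With probability $1-o(1)$, the set $\Gamma(v)$ contains some $\eta^{(j)}$ for every regular $v$, and every good iteration $t$ satisfies:*

*(a) $|\langle u(\eta_t-m_t)\rangle|\le\rho^5\|u\|$ for all $u\in U_t$;*

*(b) $\eta_{t,i}=1$ whenever $\tau_tv_{t,i}\ge\ell$;*

*(c) $\mathbb E_{\rm test}\big((g_{j_t}-\bar g_t)\cdot\phi\big)^2\le\ell^2$.*

*Proof.* By Sauer's lemma, halfspaces cut out at most $(2^n+1)^{n+1}$ subsets of the cube. A subset of mass at least $e^\ell/(nN)$ misses all $N$ dichotomies with probability at most $\exp(-e^\ell/n)$. A union bound gives the first claim.

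Condition on the indices and pairs selected before iteration $t$. Suppose those iterations are good and $v_t$ is regular. For each unused hypothesis, the conditioning says only that it lost to each earlier winner. These are separate constraints on independent pairs. Each is satisfied outside $\bigcup_{s<t}\Gamma(v_s)$, and this union has mass at most $Te^\ell/N\le1/2$. So each unused pair has conditional law at most $2\mu$. For any set $\mathcal E$ of pairs determined by the past,

$$\Pr\big(t\text{ is good},\ (g_{j_t},\eta_t)\in\mathcal E\mid\text{past}\big)\le2N\mu(\mathcal E\cap\Gamma(v_t))\le2e^\ell\mu_{v_t}(\mathcal E).$$

By Proposition 3(b), the sets on which (a), (b) and (c) fail have $\mu_{v_t}$-mass at most

$$2\exp\Big(\rho^{-7}-\frac{n\rho^{10}}{2+4C}\Big),\qquad2ne^{-2\ell},\qquad e^{-(\ell-2)^2/4}.$$

For the third bound, $g\mapsto(\mathbb E_{\rm test}((g-\bar g_t)\cdot\phi)^2)^{1/2}$ is $1$-Lipschitz with mean at most $\sqrt2$. All three bounds remain $o(1)$ after multiplication by $2Te^\ell$. ∎

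We put the following vectors into $U_t$:

- $v_t$, $v_t^6$, and the vector $e_t$ of Proposition 12;
- $\partial^j\psi(v_t)$ for $j\le3$ and each $\psi$ used in Lemma 7, Proposition 8 and Lemma 10;
- the vectors $\Pi(v_t)$ and $\Pi(1)$ of Proposition 11.

Some of these carry an index whose correct value is known only later in the run. We include all values of the index, so $U_t$ depends only on the past. The indices are counted where they appear. From here through Theorem 14 we work on the event of Lemma 5.

**Corollary 6.** *In a good iteration, $r_t$ and $\alpha_t$ both equal $\rho\sqrt{q_t}+O(\rho^3)$, and $\alpha_t\tau_t=\rho^2+O(\rho^4)$. For $u\in U_t$,*

$$\langle u\eta_t\rangle=\tau_t\langle u\,Kv_t\rangle+O(\rho^3\|u\|)\le\rho\sqrt{q(u)}+O(\rho^3\|u\|).\tag{2}$$

*Let $\psi=(\psi_i)_{i\le n}$ satisfy $|\partial^j\psi_i(v)|\le B(1+v^2)$ for $1\le j\le4$, with $\partial^j\psi(v_t)\in U_t$ for $1\le j\le3$. Then*

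$$\langle\psi(v_{t+1})-\psi(v_t)\rangle=\rho^2\Big\langle\Big(\frac{q_t}2-Kv_t\Big)\partial\psi(v_t)+\frac{q_t}2\partial^2\psi(v_t)\Big\rangle+O(B\rho^4).\tag{3}$$

*Proof.* Lemma 5(a), Proposition 3(a) and Cauchy–Schwarz give (2). Taking $u=v_t$ gives $r_t$, and hence $\alpha_t$.

The increment $\delta=\log v_{t+1}-\log v_t$ equals $-\alpha_t\eta_t+\rho^2q_t/2+O(\rho^4)$. Therefore

$$\delta^2=\rho^2q_t-\alpha_t\rho^2q_t\eta_t+O(\rho^4),\qquad\delta^3=-\alpha_t^3\eta_t+O(\rho^4).$$

Expand $\psi$ to third order in $\log v$ and apply (2) to the three terms containing $\eta_t$. ∎

To keep the weights regular, we first show that few examples can sink to very low weight.

**Lemma 7.** *Suppose the iterations before $t$ are good and $q_k\ge4C$ for $s\le k<t$. Let $J=\{i:v_{s,i}\ge1/2\}$. For $6\le R\le1/\rho$ and an absolute constant $c_1$,*

$$\tfrac1n\#\{i\in J:v_{t,i}\le e^{-R-1}\}\le c_1R^{-4}+O(\rho^2\log n).$$

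*Proof.* Let $\chi$ increase from $0$ to $1$ with $\chi'(z)$ proportional to $((z-\frac12)(1-z))_+^4$. Then $\chi$ is four times continuously differentiable, and $|\chi''|$ is at most an absolute multiple of $(\chi')^{3/4}$. Put

$$R_k=R_s-\frac{\rho^2}8\sum_{j=s}^{k-1}q_j,\qquad\psi_{k,i}(v)=\mathbf 1_{i\in J}\,\chi(-\log v/R_k),$$

where $R_s$ is the integer for which $R_t\in[R,R+1)$. The index $(s,R_s)$ has polynomially many values. We have $\psi_s(v_s)=0$, and $\psi_t(v_t)=1$ on the set being counted.

Evaluate $\chi'$ and $\chi''$ at $-\log v_{k,i}/R_{k+1}$. Since $z\chi'(z)\le\chi'(z)$, each $i\in J$ satisfies

$$\psi_{k+1,i}(v_{k,i})-\psi_{k,i}(v_{k,i})\le\frac{\rho^2q_k\chi'}{8R_{k+1}}+O(\rho^4/R_{k+1}).$$

Where $\chi'\ne0$ we have $v_{k,i}\le e^{-3}<1/16$, and so $q_k/2-(Kv_k)_i\ge3q_k/16$. Applying (3) to $\psi_{k+1}$ gives

$$\langle\psi_{k+1}(v_{k+1})-\psi_k(v_k)\rangle\le\rho^2q_k\Big\langle\mathbf 1_J\Big(\frac{|\chi''|}{2R_{k+1}^2}-\frac{\chi'}{16R_{k+1}}\Big)\Big\rangle+O(\rho^4/R_{k+1}).$$

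By Young's inequality, the inner bracket is at most an absolute multiple of $R_{k+1}^{-5}$. Sum over $k$, using $\rho^2\le\rho^2q_k=8(R_k-R_{k+1})$ to compare the sums with integrals. ∎

**Proposition 8.** *For a suitable $M$ depending only on $C_0$, if the iterations before $t$ are good then $v_t$ is regular.*

*Proof.* By Lemma 5(b), a coordinate can increase only while $v_{k,i}<\ell/\tau_k=O(\ell/\rho)$. It then increases by a factor $1+O(\rho)$. This gives the bound on the maximum.

The constants $c_2,c_3,B$ below depend only on $C_0$. Terms that tend to zero may depend on $M$.

Let $q_\circ=4C_0+1$, so that $q_0\le q_\circ$. For $k<t$, let $s\le k$ be the last time with $q_s\le q_\circ$. Since $q_{j+1}-q_j=O(\rho)$, we have $q_j\ge4C$ for $s\le j<k$. By the Paley–Zygmund inequality, at least $n/(4q_\circ)$ examples have $v_{s,i}\ge1/2$. Lemma 7, with $R$ depending only on $C_0$, then gives at least $n/(8q_\circ)$ examples with $v_{k,i}\ge e^{-R-1}$. At most $n/(16q_\circ)$ examples have $v_{k,i}>16q_\circ$. Hence $\langle v_k/(1+v_k)^3\rangle\ge c_2>0$.

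Apply (3) to $\psi(v)=v/(1+v)$, for which $(\partial\psi+\partial^2\psi)/2=v/(1+v)^3$. Iteration $k$ increases $\langle\psi(v_k)\rangle$ by at least $\rho^2(c_2q_k-C_0-2)$. Since $0\le\psi\le1$,

$$\rho^2\sum_{k=s}^{t-1}q_k\le c_3\big(1+\rho^2(t-s)\big)\qquad\text{for all }s\le t.\tag{4}$$

Now let $M_k=\langle v_k^6\rangle$. For $k<t$, regularity gives $\|v_k^6\|\le\sqrt M\rho^{-3}\log^9n$. So Lemma 5(a) gives $\langle v_k^6\eta_k\rangle\ge\langle v_k^6m_k\rangle-o(\rho)$. For any constant $B$ and large $n$, we have $\tanh(\tau_kv)\ge\tau_kB$ whenever $v\ge2B$. Proposition 3(a) therefore gives

$$\langle v_k^6m_k\rangle\ge\tau_kB\big(M_k-(2B)^6\big)-(C_0+1)\tau_kM_k.$$

Using $(1+r_k\eta_{k,i})^{-6}\le1-6r_k\eta_{k,i}+22r_k^2$, we obtain

$$M_{k+1}\le\big(1+\rho^2(22q_k+6C_0+6-6B)\big)M_k+\rho^2B',\qquad B'=6B(2B)^6+1.$$

Choose $6B=22c_3+6C_0+7$. By (4), the product of the multipliers over $s\le k<t$ is at most $e^{22c_3-\rho^2(t-s)}$. Hence $M_t\le e^{22c_3}(1+2B')$, and we take this number as $M$. ∎

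To follow the edge of a hypothesis after its selection, we compare the weights with an explicit process.

**Definition 9.** Let $L=\lceil\rho^{-5/2}\rceil$. A **path** is a sequence of at most $L$ pairs $(\hat q_k,\hat b_k)$. Here $\hat q_k\in[1,M+C_0+1]$ is a multiple of $\rho^2$, and $\hat b_k$ is an average of $\lceil\rho^{-4}\rceil$ of the $\xi_i$, with repetition allowed. The **surrogate weight** of example $i$ along a path is the Markov chain

$$V_{k+1,i}=\frac{V_{k,i}}{1+\rho^2V_{k,i}}e^{Y_{k,i}},\qquad Y_{k,i}\sim\mathcal N\big(\rho^2(\hat q_k/2-C\hat b_k\cdot\xi_i),\ \rho^2\hat q_k\big),$$

with independent $Y_{k,i}$. Expectations involving $V$ are over these auxiliary variables only.

A **window** is an interval $[s,t]$ with $t-s\le L$ such that the iterations before $t$ are good. We give it a path with $|\hat q_k-q_k|\le\rho^2$ and $|\hat b_k-b_k|\le\rho^2$ for $s\le k<t$, and we start the chain from $V_s=v_s$.

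Such $\hat b_k$ exist by Maurey's argument: an average of $\lceil\rho^{-4}\rceil$ vectors $\xi_i$ sampled from $w_k$ has mean square error at most $\rho^4$. There are $\exp(O(\rho^{-13/2}\log n))$ paths. So $U_t$ has room for polynomially many vectors per path.

Drop the index $i$. The reciprocal $1/V_k$ obeys a linear recursion, which gives

$$V_t=\frac{V_k}{P+QV_k},\qquad P=e^{-(Y_k+\dots+Y_{t-1})},\qquad Q=\rho^2\sum_{j=k}^{t-1}e^{-(Y_j+\dots+Y_{t-1})}.\tag{5}$$

Thus $\pi=d\log V_t/d\log V_k=P/(P+QV_k)$ lies in $(0,1]$, and $\partial\pi=-\pi(1-\pi)$. For $p\in\{1,2\}$ we also have

$$\mathbb E[V_{k+1}^p\mid V_k]\le\frac{e^{O(\rho^2)}V_k^p}{(1+\rho^2V_k)^p}\le(1-\rho^2)V_k^p+O(\rho^2),$$

as one sees by separating large $V_k$ from bounded $V_k$. Together these show that

$$\big|\partial^j\,\mathbb E[V_t^p\mid V_k=v]\big|=O(1+v^p)\qquad(0\le j\le4).\tag{6}$$

**Lemma 10.** *For a window $[s,t]$, put $\hat v=\mathbb EV_t$ and $\sigma^2=\langle\operatorname{Var}V_t\rangle$. Then*

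$$\langle\hat v\rangle=1+o(1),\qquad q_t=q(\hat v)+\sigma^2+o(1),\qquad\langle\eta_{s'}v_t\rangle=\langle\eta_{s'}\hat v\rangle+O(\rho^{3/2})\quad(s'<s).$$

*Proof.* We use Lindeberg's replacement method. Let $p\in\{1,2\}$. Let $u$ be the all-ones vector, some $\eta_{s'}$ with $s'<s$, or $(\xi_i\cdot\xi_j)_{i\le n}$ for some $j$. Put $\psi_{k,i}(v)=u_i\mathbb E[V_{t,i}^p\mid V_{k,i}=v]$. These functions are indexed by $u$, $p$ and the path. By (6), formula (3) applies to $\psi_{k+1}$ at iteration $k$.

One surrogate step from $v_{k,i}$ changes the logarithm by a Gaussian with variance $\rho^2q_k+O(\rho^4)$. Its mean is at most $O(\rho^2)$ and equals

$$\rho^2\big(q_k/2-(Kv_k)_i\big)+O\big(\rho^4(1+v_{k,i}^2)\big).$$

Expand $\psi_{k,i}(v_{k,i})=\mathbb E[\psi_{k+1,i}(V_{k+1,i})\mid V_{k,i}=v_{k,i}]$ around $v_{k,i}$. We get the same main term as in (3), with remainder $O(\rho^4(1+v_{k,i}^4))$. Hence $\langle\psi_{k+1}(v_{k+1})-\psi_k(v_k)\rangle=O(\rho^4)$. Summing over the window,

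$$\langle uv_t^p\rangle=\langle u\,\mathbb EV_t^p\rangle+O(\rho^{3/2}).$$

This gives the first and third claims, and also $\|v_t\|^2=\|\hat v\|^2+\sigma^2+o(1)$. Finally it gives $b(v_t-\hat v)\cdot\xi_j=O(\rho^{3/2})$ for every $j$. Averaging against $v_t-\hat v$ yields $|b(v_t-\hat v)|^2=O(\rho^{3/2})$, which completes the second claim. ∎

A new hypothesis can fit the fluctuating part $\sigma^2$ of the current weights, while an old one cannot. This is why old hypotheses lose.

**Proposition 11.** *Every iteration $t<T$ is good. In particular, no hypothesis is selected twice.*

*Proof.* Suppose the iterations before $t$ are good. Then $v_t$ is regular by Proposition 8. By Lemma 5 the winner lies in $\Gamma(v_t)$, so $r_t\ge\rho\sqrt{q_t}-O(\rho^3)$. It suffices to show that

$$\langle\eta_sv_t\rangle\le\rho(\sqrt{q_t}-c)\qquad\text{for all }s<t.\tag{7}$$

We begin with two estimates for the surrogate. If $t-k\le\rho^{-2}$, then $|\log P|$ and $Q$ in (5) have bounded expectations. So both are bounded with probability at least $1/2$, and

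$$\partial\,\mathbb E[V_t\mid V_k=v]=\mathbb E\frac{Pv}{(P+Qv)^2}\ge\frac{cv}{(1+v)^2}.\tag{8}$$

Next, every window ending at $t$ and longer than $\rho^{-2}$ has $\sigma^2\ge c$. To see this, put $k=t-\lfloor\rho^{-2}\rfloor$. Let $Z$ be the sum of the standardized variables $Y_k,\dots,Y_{t-1}$, divided by $\sqrt{t-k}$. Because $\pi\le1$, the derivative of $V_t$ in each of these $Y_j$ is at least its derivative in $\log V_k$. Gaussian integration by parts and (8) give

$$\sqrt{\operatorname{Var}V_t}\ge\mathbb E[V_tZ]\ge c\rho\sqrt{t-k}\ \mathbb E\frac{V_k}{(1+V_k)^2}.$$

By Jensen's inequality,

$$\Big\langle\mathbb E\frac{V_k}{(1+V_k)^2}\Big\rangle\ge\langle\mathbb EV_k\rangle\Big(1+\frac{\langle\mathbb EV_k^2\rangle}{\langle\mathbb EV_k\rangle}\Big)^{-2}.$$

The right side is bounded below by Lemma 10 and (6). Averaging over examples gives $\sigma^2\ge c$.

*Recent hypotheses: $t-s\le L$.* Use the window $[s+1,t]$ and let $\Pi_i(v)=\mathbb E[V_{t,i}\mid V_{s+1,i}=v]$. By (6),

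$$\hat v=\Pi(v_{s+1})=\Pi(v_s)-\alpha_s\eta_s\,\partial\Pi(v_s)+O\big(\rho^2(1+v_s)\big).$$

Multiply by $\eta_s$ and average. Apply (2) at iteration $s$ with $u=\Pi(v_s)$, and note that $\|\Pi(v_s)-\hat v\|=O(\rho)$ and $\partial\Pi\ge0$. With Lemma 10 this gives

$$\rho^{-1}\langle\eta_sv_t\rangle\le\sqrt{q(\hat v)}-\langle\partial\Pi(v_s)\rangle+o(1),\qquad q(\hat v)=q_t-\sigma^2+o(1).$$

If the window is longer than $\rho^{-2}$, then $\sigma^2\ge c$. Otherwise (8) and Jensen's inequality give $\langle\partial\Pi(v_s)\rangle\ge c$. In both cases (7) follows.

*Old hypotheses: $t-s>L$.* This case occurs only when $C\le1/4$. Use the window $[t-L,t]$, let $\Pi_i(v)=\mathbb E[V_{t,i}\mid V_{t-L,i}=v]$, and put $\tilde v=\Pi(1)$. This vector depends only on the path, so it belongs to $U_s$.

Apply Lemma 7 from time $0$ with $R=\rho^{-1/3}$. All but $O(\rho^{4/3}n)$ examples have $v_{t-L,i}\ge e^{-R-1}$. For these, (5) gives

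$$|\hat v_i-\tilde v_i|\le\mathbb E\big[Q^{-1}\min\{1,Pe^{R+1}/Q\}\big]\le e^{(R+1)/8}\,\mathbb E\big[P^{1/8}Q^{-9/8}\big].$$

The Gaussian $-\log P$ has variance $\Sigma=\rho^2\sum_k\hat q_k\ge\rho^{-1/2}$. Its mean is at least $\Sigma/4$, because $C\le1/4$. Hence $\mathbb EP^{1/4}\le e^{-\Sigma/32}$. Also $Q\ge\rho^2e^{-Y_{t-1}}$. By Cauchy–Schwarz, the displayed bound is smaller than any power of $\rho$.

For the remaining examples, monotonicity gives $0\le\hat v_i\le\tilde v_i=O(1)$. Thus $\langle|\hat v-\tilde v|\rangle=o(\rho)$ and $\|\hat v-\tilde v\|=o(1)$. Lemma 10 and (2) now give

$$\langle\eta_sv_t\rangle=\langle\eta_s\tilde v\rangle+o(\rho)\le\rho\sqrt{q(\hat v)}+o(\rho).$$

Since $\sigma^2\ge c$, this proves (7). ∎

For the rest of the section, $\rho^{-2}\ell\le t\le T$ and $\Lambda=\rho^2t$. The next proof is a perceptron-style argument, with (1) supplying the key inequality.

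**Proposition 12.** *We have*

$$\Big\|\frac1t\sum_{k<t}v_k-v^*\Big\|=o(1),\qquad\Big\|\frac{\mathrm{mar}_t}{\Lambda}-Kv^*\Big\|=o(1),\qquad\frac{S_t}{\Lambda}=q^*+o(1).$$

*Proof.* Put $W_k=\rho^2\sum_{j<k}v_j$ and $e_k=\mathrm{mar}_k-KW_k$. Then $e_{k+1}-e_k=\alpha_k\eta_k-\rho^2Kv_k$. Applying (2) with $u=e_k$,

$$\|e_{k+1}\|^2\le\|e_k\|^2+O(\rho^4)\|e_k\|+O(\rho^2).$$

Summing gives $\max_{k\le t}\|e_k\|=O(\sqrt\Lambda+\rho^2\Lambda)=o(\Lambda)$.

By (1), and since $\langle v_k\log v_k\rangle\ge0$,

$$\langle(v_k-v^*)\,\mathrm{mar}_k\rangle=\langle v^*\log v_k\rangle-\langle v_k\log v_k\rangle\le\langle v^*v_k\rangle=O(1).$$

Let $\Delta_k=W_k-\rho^2kv^*$. Proposition 1 gives $\langle(v_k-v^*)Kv^*\rangle\ge0$. Therefore

$$q(\Delta_{k+1})-q(\Delta_k)=2\rho^2\langle(v_k-v^*)K\Delta_k\rangle+O(\rho^4)\le O(\rho^2)(1+\|e_k\|).$$

So $q(\Delta_t)=o(\Lambda^2)$, which proves the first two claims.

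For the third, average (1) against $v_t$ and against $v^*$ to get

$$\langle v_t\,\mathrm{mar}_t\rangle\le S_t\le\langle v^*\mathrm{mar}_t\rangle+O(1).$$

By Proposition 1, the left side is at least $\Lambda(q^*-o(1))$ and the right side equals $\Lambda(q^*+o(1))$. ∎

It remains to find the normalization constant. We obtain it from an entropy balance.

**Proposition 13.** *We have $\frac1t\sum_{k<t}|q_k-2q^*|=o(1)$. Consequently $A_t=t\rho(\sqrt{2q^*}+o(1))$.*

*Proof.* Since $S_t=\sum_{k<t}(\rho^2q_k/2+O(\rho^4))$, Proposition 12 shows that the numbers $z_k=q_k/(2q^*)$ have average $1+o(1)$. We will show that the average of $1/z_k$ is at most $1+o(1)$. Then $(z_k-1)^2/z_k=z_k+1/z_k-2$ has average $o(1)$. This suffices because $z_k$ is bounded.

Divide $[0,t]$ into windows of length between $\rho^{-2}\ell$ and $3\rho^{-2}\ell$. In a window $[s,s']$, let $H_k$ and $\mathcal I_k$ be the entropy and Fisher information of $\log V_{k,i}$, averaged over $i$. The map $z\mapsto z-\log(1+\rho^2e^z)$ has derivative $1/(1+\rho^2e^z)$. A change of variables and (F3) give, for $s<k<s'$,

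$$H_{k+1}-H_k\ge-\rho^2\langle\mathbb EV_k\rangle+\tfrac12\rho^2\hat q_k\mathcal I_{k+1}.$$

Let $V=V_{k+1,i}$, and let $\varsigma$ be the logarithmic derivative of the density of $\log V$, evaluated at $\log V$. Integration by parts gives $\mathbb E\varsigma=0$ and $\mathbb E[\varsigma V]=-\mathbb EV$. Expanding $\mathbb E(\varsigma+\lambda(V-\mathbb EV))^2\ge0$ yields

$$\mathcal I(\log V)\ge2\lambda\,\mathbb EV-\lambda^2\operatorname{Var}V.$$

By Lemma 10 and Proposition 1, $\langle\mathbb EV_{k+1}\rangle=1+o(1)$ and $\langle\operatorname{Var}V_{k+1}\rangle\le q_k-q^*+o(1)$. Taking $\lambda=2/q_k$ gives $\mathcal I_{k+1}\ge4q^*/q_k^2-o(1)$. Hence

$$H_{k+1}-H_k\ge\rho^2\big(1/z_k-1-o(1)\big).$$

Each $\log V_{s+1,i}$ is Gaussian with variance at least $\rho^2$, so $H_{s+1}\ge-\log n$. The derivatives of $\log V_{s',i}$ in the $Y_{k,i}$ lie in $[0,1]$. So its variance is $O(\ell)$ by (F1), and $H_{s'}\le\log n$. Since $\log n=o(\ell)$, summing shows that $1/z_k$ has average at most $1+o(1)$ in each window. ∎

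**Theorem 14.** *Let $\theta=\sqrt{\log N/(nR^*)}$. For any latent vectors, labels and test distribution, the following hold with probability $1-o(1)$. No hypothesis is selected twice in the first $T$ iterations, and uniformly for $\rho^{-2}\log^2n\le t\le T$:*

*(a) The normalized classifier converges to the SVM:*

$$\mathbb E_{\rm test}\big(f_t(x)/\theta-\beta\cdot\phi\big)^2=o(1).$$

*(b) The minimum normalized margin is $(1+o(1))\theta$, and*

$$\frac1n\sum_{i=1}^n\big(\overline{\mathrm{mar}}_{t,i}/\theta-\max\{1,y_i\beta\cdot\phi_i\}\big)^2=o(1).$$

*(c) The averaged weights converge to the dual solution of the SVM:*

$$\sum_{i=1}^n\Big|\frac1t\sum_{k<t}w_{k,i}-\frac{(1-y_i\beta\cdot\phi_i)_+}{nR^*}\Big|=o(1).$$

*Proof.* By Propositions 1 and 13, $\Lambda q^*/A_t=(1+o(1))\theta$. By (1), the minimum margin lies in $[S_t-\log n,S_t]$. Parts (b) and (c) now follow from Propositions 1 and 12.

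Proposition 3(a) and Lemma 5(c) give

$$\tanh(\gamma g_{j_k}\cdot\phi)=C\tau_kb_k\cdot\phi+O(C\rho^3+\gamma\ell),$$

with the error measured in $L^2(\mathcal D)$. Multiply by $\alpha_k$ and sum. Using Proposition 12 and $Cb(v^*)=q^*\beta$, we get in the same norm

$$\mathbb E_{\rm test}[F_t(x)\mid\phi]=\Lambda\big(q^*\beta\cdot\phi+o(C)+O(\gamma\ell/\rho)\big).\tag{9}$$

The selected hypotheses are distinct, so their test values are independent given $\phi$. The conditional variance of $F_t(x)$ is therefore at most $\sum_{k<t}\alpha_k^2=O(\Lambda)=o(\Lambda^2)$. This proves (a). ∎

So AdaBoost fits every training label, however noisy, yet predicts like a regularized method.

**Corollary 15.** *Fix $C$ and draw the $(\phi_i,y_i)$ independently from $\mathcal D$. Let $\bar y(\phi)=\mathbb E[y\mid\phi]$, and let $\tilde f_t$ be $f_t/\theta$ clipped to $[-1,1]$. With probability $1-o(1)$, for all $t$ as in Theorem 14,*

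$$\mathbb E_{\rm test}\big(\tilde f_t(x)-\bar y(\phi)\big)^2\le\inf_{\beta'}\Big\{\mathbb E_{\rm test}\big(\beta'\cdot\phi-\bar y(\phi)\big)^2+\frac{|\beta'|^2}C\Big\}+o(1).$$

*The test error exceeds the Bayes error by at most the square root of this bound.*

*Proof.* The empirical and population SVM objectives are both minimized in the ball $|\beta'|\le\sqrt C$. On that ball they differ by $o(1)$ with probability $1-o(1)$, by the dimension-free Rademacher bound for Lipschitz losses of linear functions [22]. For any real $a$ with clipped value $\tilde a$,

$$(y-\tilde a)^2\le(1-ya)_+^2\le(y-a)^2.$$

Subtracting $\mathbb E(y-\bar y)^2$ proves the bound for the clipped SVM, and Theorem 14(a) transfers it to $\tilde f_t$. Finally, $x$ and $y$ are independent given $\phi$. So the excess error over $\operatorname{sign}\bar y(\phi)$ is at most $\mathbb E_{\rm test}|\tilde f_t-\bar y|$. ∎

We now take $d=1$ and $\phi=y$, with $y$ uniform under $\mathcal D$. This is a naive Bayes model: given the label, the features are independent with means $y\tanh(\gamma g_j)$. A **maximum margin classifier** is a convex combination of $h_1,\dots,h_N$ whose minimum margin is as large as possible. Let $\Phi$ be the standard normal distribution function.

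**Theorem 16.** *In this model let $C=(\log N)^{-3/4}$. With probability $1-o(1)$, the following hold uniformly for $\rho^{-2}\log^2n\le t\le n^\nu$.*

*(a) AdaBoost's minimum normalized margin, and all but $o(n)$ of its normalized margins, equal $(1+o(1))\rho/\sqrt2$.*

*(b) AdaBoost's test error is*

$$\Phi\Big(-\sqrt{\frac{t}{n\sqrt{\log N}}}\Big)+o(1).$$

*In particular, it is $1/2-o(1)$ at $t=n$ and $o(1)$ at $t=n^2$.*

*(c) Every maximum margin classifier has all of its margins at least $(1-o(1))\rho$, and has test error at least $1/2-o(1)$.*

*Proof.* Here $\xi_i=1$, $\beta=C/(1+C)$ and $q^*=1+C$. Part (a) is Theorem 14(b).

Since $\gamma\ell/\rho=\ell\sqrt{C/(2\log N)}=o(C)$, equation (9) shows that $yF_t(x)$ has mean $(1+o(1))C\Lambda$. It is a sum of independent terms of size $O(\rho)$, and its variance is $(2+o(1))\Lambda$ by Proposition 13. As $C^2\Lambda/2=t/(n\sqrt{\log N})$, part (b) follows from (F2).

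For (c), apply Proposition 3 to $v=1$. With probability $1-o(1)$, at least $n$ dichotomies lie in $\Gamma(1)$. Given which ones do, they are independent and have exchangeable coordinates, each with mean at least $(1-o(1))\rho$. By Hoeffding's inequality, with probability $1-o(1)$ every coordinate of their average is at least $(1-o(1))\rho$. This proves the claim about margins.

We need two more facts about $\mu$. First, the exponential moment in Proposition 3(b) was also proved for $\tau=0$. It shows that with probability $1-o(1)$ every $j$ has $|\langle\eta^{(j)}\rangle|\le2\rho$.

Second, given $\eta$, the density of $g$ is proportional to $\exp(zg-g^2/2-n\log\cosh\gamma g)$ with $z=\gamma n\langle\eta\rangle$. Its variance is at most $1$ by (F1). Its mean vanishes at $z=0$, and the derivative of the mean in $z$ is the variance. Hence

$$|\mathbb E[g\mid\eta]|\le\gamma n|\langle\eta\rangle|,\qquad\mathbb E[g^2\mid\eta]\le1+Cn\langle\eta\rangle^2.\tag{10}$$

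In particular, changing one entry of $\eta$ from $-1$ to $1$ multiplies its probability by $\mathbb E[e^{2\gamma g}\mid\eta]\ge e^{-2C}\ge1/2$.

The dual of margin maximization is to minimize $a$ over pairs $(a,w)$, where $w$ is a probability vector and $w\cdot\eta^{(j)}\le a$ for all $j$. Let $(a,w)$ be the lexicographically least solution, and let $J$ be its set of tight constraints. By complementary slackness, every maximum margin classifier uses only hypotheses in $J$. Comparison with uniform weights shows that $a\le2\rho$ with probability $1-o(1)$.

We bound $|J|$ by a leave-one-out count in the style of [23]. Let $(a^{-j},w^{-j})$ be the solution with constraint $j$ removed. Call $j$ essential if $w^{-j}\cdot\eta^{(j)}>a^{-j}$. Otherwise the two solutions coincide. The program has dimension $n$, so by Helly's theorem some $n$ constraints determine its solution. Thus at most $n$ indices are essential.

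Fix any pair $(a',w')$ with $a'\le1/2$. On the event $w'\cdot\eta=a'$, the entries equal to $-1$ carry weight at least $1/4$. Flipping one of positive weight makes $w'\cdot\eta>a'$. Therefore

$$\tfrac14\,\mu(w'\cdot\eta=a')\le\sum_iw_i'\,\mu(w'\cdot\eta=a',\ \eta_i=-1)\le2\,\mu(w'\cdot\eta>a').$$

Apply this to $(a^{-j},w^{-j})$, which is independent of $\eta^{(j)}$, and sum over $j$. On the event $a\le1/2$, the expected number of tight inessential indices is at most $8n$. So $|J|\le n\log n$ with probability $1-o(1)$.

The set $J$ depends only on the dichotomies. Condition on them, with $|J|\le n\log n$ and all $|\langle\eta^{(j)}\rangle|\le2\rho$. By (10),

$$\mathbb E\sum_{j\in J}\gamma^2g_j^2\le C(1+8C\log N)\log n=o(1).$$

So the sum itself is $o(1)$ with probability $1-o(1)$. The relative entropy between the laws of $(h_j(x))_{j\in J}$ under $y=1$ and $y=-1$ is

$$\sum_{j\in J}2\gamma g_j\tanh(\gamma g_j)\le2\sum_{j\in J}\gamma^2g_j^2.$$

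By Pinsker's inequality, every classifier that depends only on these features has error at least $1/2-o(1)$. ∎

## 4 Discussion

Theorem 14 says what the support vectors of [7][10] are in this model. Asymptotically, AdaBoost's averaged weight is carried by the support vectors of an SVM. Although the algorithm descends the exponential loss, its limit minimizes a squared hinge loss with a Euclidean penalty. By Corollary 15, the rescaled and clipped vote estimates $\mathbb E[y\mid\phi]$ itself, where the population analysis of the exponential loss gives half the log-odds [24].

In Theorem 16, AdaBoost at iterations $n$ and $n^2$ has asymptotically the same margin distribution. The first classifier is useless and the second is almost perfect. The maximum margin classifier uses the same class and has larger margins on almost every example, yet it is also useless. What distinguishes these classifiers is the number of distinct voters. AdaBoost keeps adding voters because its weights do not settle: $q_t$ stays near $2q^*$, while the averaged weights attain $q^*$. None of this contradicts the margin bounds of [2], whose complexity term $\log N/(n\theta^2)=R^*$ is of constant order here. Part (c) concerns exact maximizers and makes no claim about approximate ones.

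The results have three limitations. They are joint limits in $n$ and $t$, and say nothing about $t\to\infty$ on a fixed sample. For $C>1/4$ the range of iterations ends at $\rho^{-5/2}$, because we prove that the weights forget their past only for $C\le1/4$. Finally, the class must be exponentially large. We have not optimized the exponent $9/10$. Reaching polynomially many hypotheses would require a finer account than Lemma 5 of what the algorithm learns about the hypotheses it rejects.

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

[2] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

[3] L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 1999.

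[4] A. J. Grove and D. Schuurmans. Boosting in the limit: maximizing the margin of learned ensembles. *AAAI*, 1998.

[5] L. Reyzin and R. E. Schapire. How boosting the margin can also boost classifier complexity. *ICML*, 2006.

[6] W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 2013.

[7] C. Rudin, I. Daubechies and R. E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR*, 2004.

[8] E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055, 2026.

[9] J. Belanich and L. E. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108.

[10] C. Snedeker. Optimal AdaBoost converges. arXiv:2210.07808, 2022.

[11] S. Rosset, J. Zhu and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.

[12] M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.

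[13] T. Liang and P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.*, 2022.

[14] G. Rätsch, T. Onoda and K.-R. Müller. Soft margins for AdaBoost. *Machine Learning*, 2001.

[15] L. Breiman. Random forests. *Machine Learning*, 2001.

[16] A. J. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 2017.

[17] D. P. Helmbold and P. M. Long. On the necessity of irrelevant variables. *JMLR*, 2012.

[18] N. S. Chatterji and P. M. Long. Foolish crowds support benign overfitting. *JMLR*, 2022.

[19] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 1991.

[21] M. E. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms*, 1992.

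[22] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[23] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[24] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Ann. Statist.*, 2000.
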